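\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,mathtools}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{\mathsf{T}}

\title{\LARGE \bf A Distance Estimate Proves the Stability Criterion for Undesirable Equilibria of the Integrator under CLF-CBF Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
A quadratic program (QP) that combines a control Lyapunov function (CLF) with a control barrier function (CBF) may create equilibria on the boundary of the safe set. For the integrator, Reis, Aguiar and Tabuada showed that such an equilibrium is asymptotically stable when a weighted difference of the CLF and CBF Hessians is positive definite. In this manuscript, we give an elementary proof of their theorem. Near an undesirable equilibrium satisfying their condition, the barrier value decays on its own and controls the squared distance to the equilibrium through one scalar differential inequality. The controller is never differentiated, and neither eigenvalues nor a linearization theorem are used. The proof needs the Hessian condition only in directions tangent to the boundary. It also allows arbitrary continuous class $\mathcal{K}$ gains, including those for which linearization is inconclusive. The result is illustrated with a circular obstacle.
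\end{abstract}

\section{INTRODUCTION}

Control Lyapunov functions (CLFs) express stabilization as an affine constraint on the input, and control barrier functions (CBFs) do the same for safety. The two constraints were placed in a single quadratic program (QP) in \cite{Ames2014,Ames2017}, with a penalized slack in the first. In \cite{Reis2020}, Reis, Aguiar and Tabuada found that the resulting controller can trap the state on the boundary of the safe set. The result behind their title, \cite[Theorem~2]{Reis2020}, concerns the integrator with a convex CLF $V$ and a CBF $h$. It states that a boundary equilibrium with $\nabla V=c\nabla h$, $c\ge0$, is asymptotically stable if the Hessians at that point satisfy $H_V-cH_h>0$.

The proofs of this criterion known to us proceed by linearization. In \cite{Reis2020}, the QP is solved in four cases, the closed-loop Jacobian is formed, and its eigenvectors are sorted into transversal and tangential ones. The description of the equilibria was refined in \cite{Tan2024}. The stability analysis was extended to control-affine systems and several CBFs in \cite{Reis2024,Reis2025}, by differentiating the multipliers to obtain the Jacobian and then studying the linearized system. Jacobians are also computed in \cite{Chen2024}, which examines how the equilibria of safety filters depend on the CBF. A nonlinear argument is available for the related safe gradient flow \cite{Allibhoy2022}, where an exact penalty function serves as a Lyapunov function. That flow, however, comes from a different QP, with linear gains and no relaxed CLF constraint.

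This paper proves the criterion by differentiating the distance to the equilibrium $x^\star\neq0$. We show that, near $x^\star$ and for some $\kappa>0$,
\begin{align}
\dot h&=-\alpha(h), \label{eq:barrier}\\
\frac{d}{dt}\norm{x-x^\star}^2&\le\kappa\left(|h|-\norm{x-x^\star}^2\right), \label{eq:distance}
\end{align}
where $\alpha$ is the gain in the CBF constraint. The first relation sends $h$ to zero, and the second then sends $x$ to $x^\star$, by the usual estimate for cascades \cite[Section~4.9]{Khalil2002}. Our contribution is \eqref{eq:distance}, together with the observation that it follows from Taylor's formula and the mere \emph{continuity} of the multipliers. This removes both the Jacobian and its spectral analysis. It also removes the condition $\alpha'(0)>0$, which the proof in \cite{Reis2020} uses although the theorem there does not assume it. The modified controller also proposed in \cite{Reis2020} is not considered here.

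{\bf Notation.}
The gradient and Hessian of a scalar function $V$ are $\nabla V$ and $H_V$, and $L_fV=\nabla V^\T f$, $L_gV=\nabla V^\T g$. The norm is Euclidean. A dot denotes differentiation along the closed-loop system. Functions written without an argument are evaluated at $x$.

\section{Quadratic Programs for Safe Stabilization}

Let $f:\mathbb{R}^n\to\mathbb{R}^n$ and $g:\mathbb{R}^n\to\mathbb{R}^{n\times m}$ be locally Lipschitz, put $G=gg^\T$, and consider
\begin{align}
\dot x=f(x)+g(x)u. \label{eq:system}
\end{align}
The \emph{integrator} is the case $f=0$, $g=I_n$. Fix gains $\gamma:\mathbb{R}_{\ge0}\to\mathbb{R}_{\ge0}$ and $\alpha:\mathbb{R}\to\mathbb{R}$ that are continuous, strictly increasing, and zero at zero.

\begin{definition}[CLFs]
A positive definite $C^1$ function $V$ is a CLF if $\inf_u[L_fV+L_gVu]\le-\gamma(V)$ at every state.
\end{definition}

For the integrator, this definition implies
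\begin{align}
\nabla V(x)\ne0\quad\text{whenever }x\ne0. \label{eq:nonzero}
\end{align}

\begin{definition}[CBFs]
A $C^1$ function $h$ on an open set $\mathcal{D}\subset\mathbb{R}^n$ is a CBF if $\sup_u[L_fh+L_ghu]\ge-\alpha(h)$ on $\mathcal{D}$. Its safe set is $\mathcal{C}=\{h\ge0\}$, and we write $\partial\mathcal{C}=\{h=0\}$.
\end{definition}

\subsection{Controller Formulation}

Given $p>0$, the controller studied in \cite{Reis2020} is $u=k(x)$, where
\begin{align}
(k(x),\delta(x))&=\argmin_{(u,w)\in\mathbb{R}^{m+1}}\ \norm{u}^2+pw^2 \label{eq:QP}\\
\text{s.t.}\quad& L_fV+L_gVu+\gamma(V)\le w, \nonumber\\
& L_fh+L_ghu+\alpha(h)\ge0. \nonumber
\end{align}
This QP is feasible on $\mathcal{D}$ and has a unique minimizer. Its cost is convex and its constraints are affine, so the Karush-Kuhn-Tucker (KKT) conditions are necessary and sufficient \cite[Chapters~12 and~16]{Nocedal2006}. That is, a feasible pair is the minimizer if and only if
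\begin{align}
u=g^\T(-\lambda\nabla V+\mu\nabla h),\qquad w=\lambda/p \label{eq:KKT}
\end{align}
for some $\lambda,\mu\ge0$, with $\lambda=0$ if the CLF constraint is strict and $\mu=0$ if the CBF constraint is strict.

Asymptotic stability always refers to a full neighborhood of the equilibrium, including unsafe initial states. Our stability proofs show that $k$ is continuous there, so solutions exist. The estimates hold for every solution, so uniqueness is not needed.

\section{Analysis of the closed-loop equilibria}

In this section, we recall where the equilibria lie and then state the stability criterion.

\subsection{Location of the equilibria}

The equilibria were first described in \cite[Theorem~1]{Reis2020}. The following form of that description comes from \cite{Tan2024,Reis2024,Reis2025}. Its short proof is included in Appendix~\ref{proof1}.

\begin{theorem}
\label{theorem1}
A state $x\in\mathcal{D}$ is an equilibrium of \eqref{eq:system} under \eqref{eq:QP} if and only if $h\ge0$ and there is $\mu\ge0$ such that
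\begin{align}
f=G\left(p\gamma(V)\nabla V-\mu\nabla h\right),\qquad \mu h=0. \nonumber
\end{align}
For the integrator, the nonzero equilibria are therefore the points $x\neq0$ where $h=0$ and $\nabla V=c\nabla h$ for some $c>0$.
\end{theorem}

\subsection{Stability of the boundary equilibria}

We now state the main result.

\begin{theorem}
\label{theorem2}
Let the integrator be controlled by \eqref{eq:QP}. Let $x^\star\ne0$ satisfy $h(x^\star)=0$ and $\nabla V(x^\star)=c\nabla h(x^\star)$ with $c\ge0$, and let $V$ and $h$ be twice differentiable at $x^\star$. If
\begin{align}
H=H_V(x^\star)-cH_h(x^\star) \nonumber
\end{align}
is positive definite on $\mathcal{T}=\{v:v^\T\nabla h(x^\star)=0\}$, and in particular if $H>0$, then $x^\star$ is an asymptotically stable equilibrium.
\end{theorem}

The proof, in Appendix~\ref{proof2}, does not use Theorem~\ref{theorem1} or convexity of $V$. The restriction to $\mathcal{T}$ is not new: it is implicit in the proof in \cite{Reis2020} and explicit in \cite{Reis2024}. It is also the classical second-order sufficient condition for $x^\star$ to be a local minimizer of $V$ on $\mathcal{C}$, with Lagrangian $V-ch$ \cite[Chapter~12]{Nocedal2006}.

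\begin{remark}
When the closed-loop Jacobian and $\alpha'(0)$ exist, \eqref{eq:barrier} shows that $-\alpha'(0)$ is an eigenvalue. Linearization thus cannot establish the theorem for the admissible gain $\alpha(s)=s^3$. Our proof treats all gains alike.
\end{remark}

For the integrator, the inequalities defining the set of boundary equilibria in \cite{Reis2020} involve division by $\gamma(V)$, so that set does not contain the origin. Theorem~\ref{theorem2} therefore contains \cite[Theorem~2]{Reis2020}. One may nevertheless wish to count the origin when it lies on $\partial\mathcal{C}$. The constant $c$ is then determined only if $\nabla h(0)\neq0$, in which case $c=0$ and the criterion reads $H_V(0)>0$. For completeness, Appendix~\ref{proof3} covers this reading too.

\begin{proposition}
\label{prop:origin}
Let the integrator be controlled by \eqref{eq:QP}, with $V$ and $h$ twice differentiable at $0$. If $h(0)=0$, $\nabla h(0)\ne0$ and $H_V(0)>0$, then the origin is asymptotically stable.
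\end{proposition}

\section{Illustrative Example}

Take the planar integrator with $V=\frac12(a_1x_1^2+a_2x_2^2)$, where $a_1,a_2>0$. Model a circular obstacle by $h=\frac12(\norm{x-x_c}^2-r^2)$ on $\mathbb{R}^2\setminus\{x_c\}$, where $x_c=(0,d)$ and $0<r<d$. At the point $x^\star=(0,d+r)$ behind the obstacle,
\begin{align}
c=a_2(1+d/r),\qquad H=\diag(a_1-c,\ a_2-c), \nonumber
\end{align}
and $\mathcal{T}$ is the horizontal axis. By Theorem~\ref{theorem2}, this point is asymptotically stable for all $p$, $\gamma$ and $\alpha$ as soon as $a_1/a_2>1+d/r$.

The values $a_1=6$, $a_2=1$, $d=3$, $r=1.5$ simulated in \cite{Reis2020} satisfy this inequality. They give $H=\diag(3,-2)$, so it is the tangential form of the criterion that explains that simulation.

\section{CONCLUSIONS}

We have proved the stability criterion of \cite{Reis2020} for the integrator from the KKT conditions, Taylor's formula and a scalar differential inequality. Since the multipliers enter only through their limits at the equilibrium, the argument requires no derivative of the controller or of the gains.

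\section{APPENDIX}

\subsection{Proof of Theorem \ref{theorem1}}
\label{proof1}

For an input with $f+gu=0$, the constraints of \eqref{eq:QP} read $w\ge\gamma(V)$ and $h\ge0$. With $\lambda=pw$, complementarity reads $w(w-\gamma(V))=0$ and $\mu h=0$. Since $\gamma(V)\ge0$, these four conditions amount to
\begin{align}
w=\gamma(V),\qquad h\ge0,\qquad \mu h=0. \nonumber
\end{align}
Hence $x$ is an equilibrium exactly when $h\ge0$ and the input \eqref{eq:KKT} satisfies $f+gu=0$ for $\lambda=p\gamma(V)$ and some $\mu\ge0$ with $\mu h=0$. This is the first claim. For the integrator and $x\ne0$, \eqref{eq:nonzero} forces $\mu>0$, which gives the second. \qed

\subsection{Proof of Theorem \ref{theorem2}}
\label{proof2}

By \eqref{eq:nonzero}, $c>0$ and $\nabla h(x^\star)\ne0$. Put $\lambda^\star=p\gamma(V(x^\star))>0$.

{\bf Step 1: the barrier value.}
As in \cite{Reis2020}, substitute \eqref{eq:KKT} into the two constraints and require equality in both:
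\begin{align}
\begin{bmatrix}
p^{-1}\!+\!\norm{\nabla V}^2 & -\nabla V^\T\nabla h\\
-\nabla V^\T\nabla h & \norm{\nabla h}^2
\end{bmatrix}\!
\begin{bmatrix}\lambda\\ \mu\end{bmatrix}
\!=\!
\begin{bmatrix}\gamma(V)\\ -\alpha(h)\end{bmatrix}. \label{eq:multipliers}
\end{align}
By Cauchy-Schwarz, the determinant is at least $\norm{\nabla h}^2/p$, so near $x^\star$ the solution is unique and continuous in $x$. At $x^\star$ it equals $(\lambda^\star,c\lambda^\star)$, because these values give $u=0$ and $w=\gamma(V)$. Both multipliers thus stay positive near $x^\star$, and the KKT conditions hold there. Consequently,
\begin{align}
k=-\lambda\nabla V+\mu\nabla h,\qquad k(x^\star)=0, \nonumber
\end{align}
and the CBF constraint is an equality, which is \eqref{eq:barrier}.

{\bf Step 2: the distance.}
Let $z=x-x^\star$ and $\rho=\norm{z}^2+|h(x)|$. The symbols $O$ and $o$ refer to $x\to x^\star$. By Taylor's formula, both $z^\T\nabla h(x^\star)$ and $z^\T\nabla h(x)$ equal $h(x)+O(\norm{z}^2)$, so
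\begin{align}
z^\T\nabla h(x^\star)=O(\rho),\qquad z^\T\nabla h(x)=O(\rho). \label{eq:normal}
\end{align}
Choose $\sigma>0$ such that the quadratic form of $H-\sigma I_n$ is nonnegative on $\mathcal{T}$. By \eqref{eq:normal}, projecting $z$ orthogonally onto $\mathcal{T}$ moves it by $O(\rho)$, and so changes this form by $O(\norm{z}\rho)=o(\rho)$. Therefore
\begin{align}
z^\T Hz\ge\sigma\norm{z}^2-o(\rho). \nonumber
\end{align}
Now $\nabla V-c\nabla h=Hz+o(\norm{z})$, while $\lambda\to\lambda^\star$ and $\mu-c\lambda\to0$ by Step~1. Using \eqref{eq:normal} and setting $\kappa=\lambda^\star\sigma$, we get
\begin{align}
z^\T k&=-\lambda\,z^\T(\nabla V-c\nabla h)+(\mu-c\lambda)\,z^\T\nabla h \nonumber\\
&=-\lambda^\star z^\T Hz+o(\rho)\ \le\ -\kappa\norm{z}^2+o(\rho). \nonumber
\end{align}
On a small closed ball $B$ centered at $x^\star$, Step~1 applies and the last error term is at most $\kappa\rho/2$. There $2z^\T k\le\kappa(|h|-\norm{z}^2)$, which is \eqref{eq:distance}.

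{\bf Step 3: integration.}
While a solution stays in $B$, $|h|$ is nonincreasing by \eqref{eq:barrier}. Integrating \eqref{eq:distance} then gives, for $0\le s\le t$,
\begin{align}
\norm{z(t)}^2\le e^{-\kappa(t-s)}\norm{z(s)}^2+|h(x(s))|. \label{eq:integrated}
\end{align}
With $s=0$ we obtain $\norm{z(t)}^2\le\rho(x(0))$. Hence solutions starting close enough to $x^\star$ never reach the boundary of $B$, they exist for all $t\ge0$, and $x^\star$ is stable. Along them $h\to0$, since otherwise \eqref{eq:barrier} would decrease $|h|$ forever at a rate bounded away from zero. Taking $s=t/2$ in \eqref{eq:integrated} gives $z(t)\to0$. \qed

\subsection{Proof of Proposition \ref{prop:origin}}
\label{proof3}

This supplementary case uses an exact penalty as a Lyapunov function, an idea taken from \cite{Allibhoy2022}. Since $\nabla V(0)=0$, we may work in a neighborhood of the origin where $\norm{\nabla V}<\norm{\nabla h}$. Let $M$ and $b$ be the matrix and right-hand side in \eqref{eq:multipliers}. The KKT conditions say that $\ell=(\lambda,\mu)$ minimizes $\frac12\ell^\T M\ell-b^\T\ell$ over $\mathbb{R}^2_{\ge0}$. As $M>0$ and $b$ are continuous, so are $\ell$ and $k$.

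By Theorem~\ref{theorem1}, the origin is an equilibrium, and any other equilibrium $x$ nearby has $h=0$ and $\nabla V=c'\nabla h$ with $c'=O(\norm{x})$. At such a point, Taylor's formula gives $x^\T\nabla V=c'x^\T\nabla h=O(\norm{x}^3)$, which for small $x$ contradicts $H_V(0)>0$. So $k(x)\ne0$ for small $x\ne0$. Fix such an $x$.

If $h\ge0$, the pair $(0,\gamma(V))$ is feasible, so $\norm{k}^2+p\delta^2\le p\gamma(V)^2$. It follows that $\dot V\le\delta-\gamma(V)<0$. If $h=0$, then also $\dot h\ge0$, so $\dot V<\dot h$.

If $h<0$, then $\dot h>0$. With $P$ the orthogonal projection onto $\nabla h(x)^\perp$, \eqref{eq:KKT} gives $k=-\lambda P\nabla V+\dot h\,\nabla h/\norm{\nabla h}^2$. Thus $\dot V\le\dot h\,\norm{\nabla V}/\norm{\nabla h}<\dot h$.

The function $W=\max\{V,V-h\}$ is continuous and positive definite. We have shown that each of its two branches has a continuous, strictly negative time derivative at every small $x\neq0$ where that branch attains the maximum. On each small compact annulus around the origin, the right derivative of $W$ along solutions is therefore bounded above by a negative constant. Lyapunov's direct method gives asymptotic stability. \qed

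\end{document}
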